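# Estimation of a Convex Density: Second Order Asymptotic Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_0$ be a convex decreasing density whose second derivative is continuous and positive near a point $x_0>0$. Groeneboom, Jongbloed and Wellner showed that the maximum likelihood and least squares estimators of $f_0(x_0)$ have the same limit law at rate $n^{-2/5}$. Under the same assumptions we show that the two estimators differ by a term of exact order $n^{-3/5}$, and their slopes by a term of exact order $n^{-2/5}$. We find the joint limit law of these differences. If $f_0'''(x_0)$ also exists, we expand each estimator up to a remainder $o_p(n^{-3/5})$ and determine its mean squared error up to $o(1/n)$. A corresponding stochastic expansion is proved for convex regression with equispaced design and sub-Gaussian errors. The proofs rest on differentiating the invelope of integrated Brownian motion with respect to the Brownian path.

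AMS *subject classifications.* Primary 62G20; secondary 62G07, 62G08, 62E20.

*Key words and phrases.* Convex density, invelope, least squares, maximum likelihood, spline projection, stochastic expansion.

## 1 Introduction

For a decreasing density, maximum likelihood and least squares lead to one estimator, that of Grenander (1956). Its pointwise limit law is due to Prakasa Rao (1969). Much finer results are now available under monotonicity, for instance the Berry–Esseen bounds of Han and Kato (2022) for isotonic regression.

Least squares estimation under convexity goes back to Hildreth (1954), with consistency proved by Hanson and Pledger (1976) and local rates by Mammen (1991). The limit theory is due to Groeneboom, Jongbloed and Wellner (2001a, 2001b), cited below as GJW. Their assumption is:

**(A)** $f_0$ is a convex decreasing density on $(0,\infty)$, and $f_0''$ is continuous and positive in a neighborhood of $x_0>0$.

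Let $\bar f_n$ be either the maximum likelihood estimator (MLE) $\hat f_n$ or the least squares estimator (LSE) $\tilde f_n$. Theorem 6.2 of GJW (2001b) states that, under (A),
$$\Big(n^{2/5}c_1\{\bar f_n(x_0)-f_0(x_0)\},\ n^{1/5}c_2\{\bar f_n'(x_0)-f_0'(x_0)\}\Big)\to_d\big(H''(0),H'''(0)\big).\tag{1.1}$$
Here $H$ is the invelope of integrated Brownian motion plus $t^4$, and, with all functions evaluated at $x_0$,
$$c_1=\big(24/(f_0^2f_0'')\big)^{1/5},\qquad c_2=\big(24^3/(f_0f_0''^{\,3})\big)^{1/5}.$$

Later work treated log-concave densities (Balabdaoui, Rufibach and Wellner, 2009) and points of zero curvature (Chen and Wellner, 2016; Ghosal and Sen, 2017). Deng, Han and Sen (2023) obtained pivotal versions of (1.1) and tail bounds for the limit. Balabdaoui and Wellner (2007) and Dümbgen, Rufibach and Wellner (2007) studied the estimated distribution functions. The pointwise theory in these papers is of first order, and at that order $\hat f_n$ and $\tilde f_n$ cannot be told apart. We know of no earlier result giving the order of their difference, or the next term in (1.1).

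We obtain both. Under (A) alone, Theorem 6.1 shows that
$$n^{3/5}\{\hat f_n(x_0)-\tilde f_n(x_0)\}\to_d\frac{f_0'(x_0)}{f_0(x_0)}\Big(\frac{24f_0(x_0)^3}{f_0''(x_0)}\Big)^{1/5}D(0).$$
Here $D$ is a universal random linear spline with the same knots as $H''$, and $D(0)\ne0$ almost surely. If $f_0'''(x_0)$ also exists, Theorem 6.2 gives a second order expansion of each estimator and its slope. Under this extra condition, Theorem 6.3 shows that both estimators have bias $o(n^{-3/5})$ and mean squared error
$$c_1^{-2}\,E[H''(0)^2]\,n^{-4/5}-f_0(x_0)^2\,n^{-1}+o(n^{-1}).$$

The proofs write each estimator as the solution of a perturbed invelope problem and then differentiate. Several ingredients are borrowed.

- Strong approximation is a familiar tool under monotonicity; see Durot (2007).
- Our bound on the distance between knots adapts Mammen (1991) and Lemma 4.2 of GJW (2001b).
- The stability estimate is a Caccioppoli inequality, iterated as in elliptic regularity theory. Cheng and Zhang (2026) use a related localized test in multivariate convex regression.
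- For polyhedral and polyhedric sets, derivatives of metric projections were described by Haraux (1977). We do not use that theory, but it suggests the form of Theorem 5.1.
- We need the knots of $H''$ to be locally finite. We check this with the identity of Stein (1981), following the count of degrees of freedom in Meyer and Woodroofe (2000).

Section 2 recalls the characterizations of the estimators. Section 3 contains consistency and a priori bounds, and Section 4 the stability estimate. The invelope is differentiated in Section 5. The main theorems are stated and proved in Section 6.

## 2 The estimators and their characterizations

A *knot* of a convex function $g$ is a point in the support of the measure $dg'$. Derivatives are taken from the right where this matters, and $C$ denotes a constant whose value may change.

### 2.1 The two density estimators

Let $\mathbb F_n$ be the empirical distribution function of a sample from $f_0$, and let $F_0$ be the distribution function of $f_0$. Over all convex decreasing densities, $\tilde f_n$ minimizes $\frac12\int f^2-\int f\,d\mathbb F_n$ and $\hat f_n$ maximizes $\int\log f\,d\mathbb F_n$. Their distribution functions are $\tilde F_n$ and $\hat F_n$. The next lemma collects Lemmas 2.1–2.4, Corollary 2.1, (3.1) and (3.10) of GJW (2001b).

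**Lemma 2.1.** *Both estimators exist, are unique, and have finitely many knots. The functions*
$$\tilde L_n(x)=\int_0^x(x-y)\{\tilde f_n(y)\,dy-d\mathbb F_n(y)\},\qquad \hat L_n(x)=\int_0^x(x-y)\Big\{dy-\frac{d\mathbb F_n(y)}{\hat f_n(y)}\Big\}$$
*are nonnegative and vanish at the knots of $\tilde f_n$ and $\hat f_n$, respectively. Moreover $\int(f_0/\hat f_n)\,d\mathbb F_n\le1$. Every convex decreasing density satisfies $f(x)\le1/(2x)$, and hence $|f'(x)|\le2/x^2$.*

**Lemma 2.2.** *We have $\tilde L_n'=\tilde F_n-\mathbb F_n$ and $\hat f_n\hat L_n'-\hat f_n'\hat L_n=\hat F_n-\mathbb F_n$. Each right side vanishes at the knots of the corresponding estimator.*

**Proof.** The first identity is immediate. Since $\hat L_n\,d\hat f_n'=0$, both sides of the second have differential $\hat f_n\,dx-d\mathbb F_n$, and both vanish at $0$. The functions $\tilde L_n'$ and $\hat L_n'$ jump only downwards, so they vanish at the interior minima of $\tilde L_n$ and $\hat L_n$. □

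**Remark.** It follows that $d(\hat f_n\hat L_n)'=\hat f_n\,dx-\{d\mathbb F_n-2\hat f_n'\hat L_n'\,dx\}$. So the MLE satisfies the least squares conditions for slightly altered data. The alteration will produce the process $D$.

### 2.2 The limiting problem

Let $\mathcal D$ be the set of functions $d$ on $\mathbb R$ with Lipschitz derivative, $d(0)=d'(0)=0$ and $12\le d''\le48$ a.e. Put $d_0(t)=12t^2$.

**Definition.** Let $d\in\mathcal D$, and let $\xi$ be locally bounded and measurable on an interval $J$ containing $0$. A pair $(g,M)$ is a *fit to $(d,\xi)$ on $J$* if $g$ is convex, $M$ is nonnegative and locally Lipschitz, $M$ vanishes at the knots of $g$, and, for some constant $c$,
$$M'(t)=c+\int_0^t(g-d)-\xi(t).$$

Let $W$ be two-sided standard Brownian motion and $Y(t)=\int_0^tW+t^4$. By Theorem 2.1 of GJW (2001a), there is an a.s. unique function $H\ge Y$ with $H''$ convex and $\int(H-Y)\,dH'''=0$. Thus
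$$g_0=H'',\qquad M_0=H-Y$$
form a fit to $(d_0,W)$ on $\mathbb R$. We write $u_0=g_0-d_0$, and $K$ for the set of knots of $g_0$.

## 3 Consistency and a priori bounds

We need consistency in a deterministic form. For the MLE the argument is that of Theorem 3.2 in GJW (2001b).

**Lemma 3.1.** *For each compact $I\subset(0,\infty)$ and $\epsilon>0$ there is $\epsilon_0>0$ such that $\sup|\mathbb F_n-F_0|\le\epsilon_0$ implies $\sup_I|\bar f_n-f_0|\le\epsilon$.*

**Proof.** Take any sequence of samples with $\sup|\mathbb F_n-F_0|\to0$. By Lemma 2.1, every subsequence has a further subsequence along which $\bar f_n$ converges locally uniformly to some $f$ with $\int f\le1$. It suffices to show that $f=f_0$.

For the LSE this follows from $\sup|\tilde F_n-F_0|\le2\sup|\mathbb F_n-F_0|$ (Dümbgen, Rufibach and Wellner, 2007, Theorem 1). For the MLE, Lemma 2.1 gives $\int_\delta^{1/\delta}f_0^2/(f+\delta)\le1$ for all $\delta\in(0,1)$. Hence $\int f_0^2/f\le1$. This is the case of equality in the Cauchy–Schwarz inequality, so $f=f_0$. □

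Put $B(\xi)=1+\sup_t|\xi(t)|/(1+|t|)$, the supremum being over the domain of $\xi$. By Fernique's theorem, $B(W)$ has Gaussian tails. Fix $\eta\in(0,1/10]$; its value is chosen in Lemma 4.1. The weight $a$ in the next lemma is there to accommodate the MLE.

**Lemma 3.2.** *There are an absolute constant $C_0$ and a constant $C_1=C_1(\eta)\ge1$ with the following property. Let $d\in\mathcal D$. On an interval $J$, let $g$ be convex, let $M\ge0$ be locally Lipschitz, and let $a:J\to[3/4,5/4]$ be Lipschitz and affine on intervals free of knots of $g$. Suppose that*
$$Q(t)=c+\int_0^t(g-d)-\xi(t)$$
*equals $aM'-a'M$ a.e., and that $M=Q=0$ at the knots. If $R\ge C_1B(\xi)$ and $g$ has knots on both sides of $[-2R,2R]$, then:*

*(i) every closed subinterval of $[-R,R]$ of length $\eta R$ contains a knot, and $|g|\le C_0R^2$, $|g'|\le C_0R$ on $[-R,R]$;*

*(ii) $M\le C_0R^4$ and $|M'|\le C_0R^3$ a.e. on $[-R,R]$.*

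**Proof.** Write $B=B(\xi)$. Let $\sigma<\tau$ be consecutive knots, $\ell=\tau-\sigma$ and $p(t)=(t-\frac{\sigma+\tau}2)^2-\ell^2/12$. On $(\sigma,\tau)$ we have $|p'|\le\ell$ and $|a'|\ell\le1/2$, so
$$-\int_\sigma^\tau p'Q=\int_\sigma^\tau(2a+2a'p')M\ge0 .$$
Since $Q(\sigma)=Q(\tau)=0$, the left side equals $\int p(g-d)-\int p\,d\xi$, with the last integral defined by parts.

Now $p$ is the second derivative of $(t-\sigma)^2(\tau-t)^2/12$. Hence $\int pg=0$ and $\int pd\ge\ell^5/30$. Also $|\int p\,d\xi|\le\ell^2\sup_{[\sigma,\tau]}|\xi|$. Therefore $\ell^3\le30\sup_{[\sigma,\tau]}|\xi|$.

If $[\sigma,\tau]$ meets $[-2R,2R]$ and $\ell\ge\eta R$, this gives $\ell^3\le30B(1+2R+\ell)\le120B\ell/\eta$. That is impossible when $C_1^2>120/\eta^3$. So every closed subinterval of $[-2R,2R]$ of length $\eta R$ contains a knot.

Choose knots $\sigma_1<\dots<\sigma_4$ in $[R,2R]$, at least $R/10$ apart. Because $Q$ vanishes at them, the averages of $g-d$ over $[\sigma_1,\sigma_2]$ and $[\sigma_3,\sigma_4]$ are at most $60B$ in absolute value. Each of these intervals therefore contains a point where $|g|\le CR^2$. Do the same in $[-2R,-R]$, with innermost knot $\sigma_{-1}$. Convexity then gives $|g'|\le CR$ and $|g|\le CR^2$ on $[\sigma_{-1},\sigma_1]$, and so $|Q|\le CR^3$ there.

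Between consecutive knots, $(M/a)'=Q/a^2$. Thus $M\le C\ell R^3$ and $|M'|\le(|Q|+|a'|M)/a\le CR^3$. On the set of knots, $M'=0$ a.e. □

We call $g$ *regular on $[R_0,T]$* if (i) holds for every finite $R\in[R_0,T]$.

## 4 Stability of fits

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$, and put
$$\|v\|_R^2=\int_{-R}^Rv^2,\qquad\|h\|_*^2=\int h(t)^2(1+|t|)^{-12}\,dt .$$
Let $\mathcal H$ be the space of functions with $\|h\|_*<\infty$.

**Lemma 4.1.** *For a suitable absolute constant $\eta$ the following holds. Let $1\le R_0\le T\le\infty$. For $i=1,2$, let $(g_i,M_i)$ be a fit to $(d_i,\xi_i)$ on $[-T,T]$, with $g_i$ regular on $[R_0,T]$. Suppose that on $[-T,T]$*
$$\int_0^t(d_1-d_2)+\xi_1(t)-\xi_2(t)=\int_0^th+r(t),\qquad\bar r:=\sup|r|\le1 .$$
*Then $v=g_1-g_2$ and $N=M_1-M_2$ satisfy, for finite $R\in[R_0,T]$,*
$$\|v\|_R\le CR^6\big(\|h\|_*+\bar r^{2/3}+T^{-3}\big),\tag{4.1}$$
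$$\sup_{[-R,R]}(|N|+|N'|)\le CR^2\big(\|v\|_R+\|h\|_R+\bar r\big).\tag{4.2}$$

**Proof.** We have $N'=c+\int_0^t(v-h)-r$. Also $N\le0$ at knots of $g_1$ and $N\ge0$ at knots of $g_2$. Consequently $N\,dv'\le0$, and $N$ has a zero in every interval containing knots of both functions.

If an interval $I$ contains two zeros of $N$, then $N'$ has mean zero between them. Hence
$$\sup_I|N'|\le\int_I|v-h|+2\bar r,\qquad\sup_I|N|\le|I|\sup_I|N'|.$$
This proves (4.2). For $R\le T/2$, split $[-2R,2R]$ into intervals of length between $8\eta R$ and $16\eta R$. Each contains two zeros of $N$. Summing over these intervals gives, with an absolute constant,
$$\|N'\|_{2R}+R^{-1}\|N\|_{2R}\le C\big(\eta R\|v-h\|_{2R}+R^{1/2}\bar r\big).\tag{4.3}$$

Let $w$ be smooth, with $0\le w\le1$, equal to $1$ on $[-R,R]$, supported in $(-2R,2R)$, and with $R|w'|+R^2|w''|\le C$. Integration by parts and $N\,dv'\le0$ yield
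$$\int wv(v-h)+\int(wv)'r=\int N\,d(wv)'\le-\int v\,(2w'N'+w''N).\tag{4.4}$$
By (4.3), the right side is at most $C_2\|v\|_{2R}(\eta\|v-h\|_{2R}+\bar r)$, with $C_2$ absolute.

To bound the term containing $r$, note that on an interval $I$ of length $\ell$,
$$\int_I|v'|\le C\ell^{-1}\int_I|v|+\ell\,\mathrm{Var}_I(v'),$$
where $\mathrm{Var}$ denotes total variation. Indeed, each outer third of $I$ contains a point where $|v|\le3\ell^{-1}\int_I|v|$, and $v'$ is within $\mathrm{Var}_I(v')$ of the difference quotient at these two points. The variation of $v'$ on $(-2R,2R)$ is at most $8C_0R$. If $\bar r>0$, we split this interval into pieces with $\ell$ of order $\bar r^{1/3}$ and get
$$\bar r\int|(wv)'|\le C\bar r^{2/3}R^{1/2}\|v\|_{2R}+C\bar r^{4/3}R .$$

Now choose $\eta$ with $C_2\eta\le2^{-13}$. Young's inequality turns (4.4) into
$$\|v\|_R^2\le2^{-12}\|v\|_{2R}^2+C\|h\|_{2R}^2+CR\,\bar r^{4/3}.$$
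Iterating, we find that whenever $2^kR\le T$,
$$\|v\|_R^2\le C\sum_{j=1}^k2^{-12j}\|h\|_{2^jR}^2+CR\,\bar r^{4/3}+C2^{-12k}(2^kR)^5.\tag{4.5}$$
The sum is at most $CR^{12}\|h\|_*^2$. Take $k$ maximal, or let $k\to\infty$ if $T=\infty$. The last term is then at most $CR^{12}T^{-7}$, and (4.1) follows. □

From now on $\eta$ is fixed. For a function $\phi$ we write $\Phi(t)=\int_0^t\phi$.

**Lemma 4.2.** *Let $d\in\mathcal D$, and let $\xi$ be continuous on $\mathbb R$ with $B(\xi)<\infty$. There is exactly one fit to $(d,\xi)$ on $\mathbb R$, and it satisfies (i) and (ii) of Lemma 3.2 for all $R\ge C_1B(\xi)$. Denote its first component by $G(d,\xi)$. For $\phi\in L^2(\mathbb R)$, the difference $v=G(d,\xi+\Phi)-G(d,\xi)$ belongs to $L^2(\mathbb R)$ and*
$$\|v\|^2\le\langle v,\phi\rangle .\tag{4.6}$$

**Proof.** If $g$ were affine on a half-line, $M$ would tend to $-\infty$ there. So every fit on $\mathbb R$ has knots unbounded in both directions. Since $M\ge0$ is continuously differentiable, $M'=0$ at the knots. Thus Lemma 3.2 applies with $a=1$, and uniqueness follows from Lemma 4.1.

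For existence, let $L\ge1$. Extend $d''$ and the increments of $\xi$ periodically from $[-L,L]$, obtaining $d^L\in\mathcal D$ and $\xi^L$ with $B(\xi^L)\le CB(\xi)$. Minimize $\frac12\int u^2-\int u\,d\xi^L$, integrated by parts over one period, among periodic $u$ for which $d^L+u$ is convex. The derivatives $u'$ have uniformly bounded variation and the criterion is coercive in the mean of $u$. A minimizer therefore exists by Helly's theorem.

Varying $u$ by constants shows that $\int_0^tu-\xi^L(t)$ is periodic. Hence there is a periodic $M$ with $M'=c+\int_0^tu-\xi^L$ and $\min M=0$. On one period, the measure $\nu=d(d^L+u)'$ can be replaced by any nonnegative measure $\nu^*$ of the same mass, and optimality gives $\int M\,d(\nu^*-\nu)\ge0$. Concentrating $\nu^*$ at a zero of $M$ shows that $\int M\,d\nu=0$. So $(d^L+u,M)$ is a fit to $(d^L,\xi^L)$. By Lemma 3.2 these fits converge locally uniformly along a sequence $L\to\infty$, and the limit is a fit to $(d,\xi)$.

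Finally, (4.5) with $k\to\infty$ gives $\|v\|_R\le C\|\phi\|$ for all large $R$, so $v\in L^2(\mathbb R)$. By (4.3), the right side of (4.4) is at most $C\|v-\phi\|\,(\int_{|t|\ge R}v^2)^{1/2}$. Letting $R\to\infty$ proves (4.6). □

Lemma 4.1 also shows that the fit is continuous under locally uniform convergence of $(d,\xi)$, as long as $B(\xi)$ stays bounded. In particular it is measurable.

Uniqueness has two further consequences. The triple $(u_0,M_0,K)$ is stationary. Replacing $W(t)$ by $-W(-t)$ replaces $u_0(t)$ and $M_0(t)$ by $u_0(-t)$ and $M_0(-t)$.

## 5 The derivative of the invelope

For $\phi\in L^2(\mathbb R)$, the laws of $W$ and $W+\theta\Phi$ are equivalent by the Cameron–Martin theorem. Fubini's theorem then gives the following principle.

**(CM)** If, for almost every path $W$, a measurable property holds for $W+\theta\Phi$ for Lebesgue almost every $\theta$, then it holds for $W$ almost surely.

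**Theorem 5.1.** *(i) $E\,\#(K\cap[0,1])<\infty$, and $M_0(0)>0$ almost surely.*

*(ii) Let $\Pi$ be the orthogonal projection in $L^2(\mathbb R)$ onto the continuous linear splines with knots in $K$. For each bounded $\phi$ with compact support, almost surely*
$$\theta^{-1}\{G(d_0,W+\theta\Phi)-g_0\}\to\Pi\phi\quad\text{in }L^2(\mathbb R)\text{ as }\theta\to0 .$$

*(iii) Almost surely, $\Pi$ extends to $\mathcal H$, with $\|\Pi h\|_R\le CR^6\|h\|_*$ for all $h\in\mathcal H$ and $R\ge2C_1B(W)$. The function $\Pi h$ is a linear spline with knots in $K$.*

**Proof.** Let $(g^\theta,M^\theta)$ be the fit to $(d_0,W+\theta\Phi)$.

*Step 1: possible locations of knots.* Define
$$\mathcal E=\Big\{\tau:\ \limsup_{t\downarrow0}\,t^{-2}\int_0^t\{W(\tau+s)-W(\tau)\}\,ds<\infty\Big\}.$$
The integral has the law of $t^{3/2}N(0,1/3)$. By Blumenthal's zero–one law, $P(\tau\in\mathcal E)=0$ for each $\tau$. So $\mathcal E$ is almost surely Lebesgue null.

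If $M^\theta(\tau)=0$, then $(M^\theta)'(\tau)=0$ and
$$0\le M^\theta(\tau+t)=O(t^2)-\int_0^t\{W(\tau+s)-W(\tau)\}\,ds.$$
Thus the zeros of all the functions $M^\theta$ lie in the single set $\mathcal E$. In particular $M_0(0)>0$ a.s.

*Step 2: existence of a derivative.* By (4.6), $\theta\mapsto g^\theta-g_0$ is a Lipschitz map into $L^2(\mathbb R)$, and so is differentiable almost everywhere. By (CM) it almost surely has a derivative $A\phi$ at $0$. By (4.6) again, $\|A\phi\|^2\le\langle A\phi,\phi\rangle$.

For $0<\theta\le1$ the functions $N^\theta=(M^\theta-M_0)/\theta$ are locally Lipschitz, uniformly in $\theta$, by (4.2). Let $\tau\in K$. Since $g^\theta\to g_0$, there are knots $\tau^\theta$ of $g^\theta$ tending to $\tau$. As $N^\theta(\tau^\theta)\le0\le N^\theta(\tau)$, we get $N^\theta(\tau)\to0$.

Let $\Lambda$ be a compactly supported continuous linear spline with finitely many knots, all in $K$. Then
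$$\langle A\phi-\phi,\Lambda\rangle=\lim_{\theta\downarrow0}\int N^\theta\,d\Lambda'=0.\tag{5.1}$$

*Step 3: counting knots.* Differentiating the Cameron–Martin formula for $E\langle g^\theta-d_0,\phi\rangle$ at $\theta=0$ gives
$$E\langle A\phi,\phi\rangle=E\Big[\langle u_0,\phi\rangle\int\phi\,dW\Big].$$
Let $\phi_j$, $j\ge0$, be the orthonormal cosine basis of $L^2[0,1]$, extended by zero. Two integrations by parts and Lemma 3.2 give $|\langle u_0,\phi_j\rangle|\le CB(W)^2(1+j)^{-2}$. Hence $E\sum_j\|A\phi_j\|^2<\infty$.

Any $m\ge3$ points of $K\cap[0,1]$ determine an $(m-2)$-dimensional space of splines $\Lambda$ supported in $[0,1]$. By (5.1), $A\phi_j$ and $\phi_j$ have the same projection onto this space. Therefore $m-2\le\sum_j\|A\phi_j\|^2$, which proves (i). By stationarity, $K$ is almost surely locally finite.

*Step 4: the knots do not move to first order.* Fix a path for which $\mathcal E$ is null. For a compact interval $I$ with rational endpoints, consider the set of $\theta$ for which $g^\theta$ is affine on $I$. At every non-isolated point of this set where $\partial_\theta g^\theta$ exists, that derivative is affine on $I$.

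Next fix rationals $p<p'<q'<q$. Let $\Theta$ be the set of $\theta$ for which $g^\theta$ has exactly one knot $\tau(\theta)$ in $[p,q]$, and this knot lies in $[p',q']$. The least squares lines of $g^\theta$ on $[p,p']$ and on $[q',q]$ have coefficients that are Lipschitz in $\theta\in\mathbb R$. On the open set where their slopes differ, the abscissa of their intersection is a locally Lipschitz extension of $\tau$. Since $\tau(\Theta)\subset\mathcal E$ is null, the area formula gives $\tau'(\theta)=0$ for almost every $\theta\in\Theta$.

For $\theta\in\Theta$ we have, on $[p,q]$,
$$g^\theta(t)=\alpha_0(\theta)+\alpha_1(\theta)t+\alpha_2(\theta)(t-\tau(\theta))_+ .$$
Differentiating along $\Theta$ shows that, for almost every $\theta\in\Theta$,
$$\partial_\theta g^\theta(t)=\alpha_0'+\alpha_1't+\alpha_2'(t-\tau(\theta))_+\quad\text{on }[p,q].$$

Only countably many intervals are involved. So (CM) shows that $A\phi$ is almost surely a continuous linear spline with knots in $K$.

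The squared norm of such a spline $S$ is comparable to $\sum_jS(\tau_j)^2(\tau_{j+1}-\tau_{j-1})$, where $\tau_j$ are the ordered knots. These splines thus form a closed subspace, in which the compactly supported ones are dense. Now (5.1) gives $A\phi=\Pi\phi$.

*Step 5: the extension.* Let $\mathcal Q$ be the countable set of compactly supported step functions with rational values and jump points. For $\phi\in\mathcal Q$, the bound in (iii) follows from (ii) and (4.1). The set $\mathcal Q$ is dense in both $L^2(\mathbb R)$ and $\mathcal H$, which proves (iii). □

The next result is a delta method. It allows random directions and a moving base point. The moving base point is what lets us avoid any smoothness beyond (A) in Theorem 6.1.

**Proposition 5.2.** *Let $b_n\downarrow0$ and $b_nT_n^3\to\infty$, and let $d_n\in\mathcal D$ be nonrandom with $d_n\to d_0$ pointwise. Suppose that, with probability tending to one, $(g_n,M_n)$ is a fit to*
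$$\Big(d_n,\ W+b_n\int_0^\cdot h_n+r_n\Big)$$
*on $[-T_n,T_n]$, with $g_n$ regular on $[R_n,T_n]$. Assume that $R_n$ and $\|h_n\|_*$ are $O_p(1)$ and that $\sup|r_n|=o_p(b_n^{3/2})$.*

*(i) $(g_n,M_n,M_n')\to(g_0,M_0,M_0')$ locally uniformly, in probability.*

*(ii) If $\|h_n-h\|_*\to_p0$ for a random $h\in\mathcal H$, then $V_n=\{g_n-G(d_n,W)\}/b_n$ satisfies $\|V_n-\Pi h\|_R\to_p0$ for every $R$. Moreover $V_n(0)\to_p(\Pi h)(0)$ and $V_n'(0)\to_p(\Pi h)'(0)$.*

**Proof.** By dominated convergence, $\|d_n-d_0\|_*\to0$. Part (i) follows from Lemma 4.1, because local $L^2$ convergence of convex functions implies locally uniform convergence. The same conclusion holds for the fit to $(d_n,W)$.

For (ii), fix $\phi\in\mathcal Q$ and put $\Delta_n=\{G(d_n,W+b_n\Phi)-G(d_n,W)\}/b_n$. We first show that
$$E\|\Delta_n-\Pi\phi\|^2\to0.\tag{5.2}$$
By (4.6), $\|\Delta_n\|\le\|\phi\|$. Let $\chi,\phi_1\in\mathcal Q$ and $F=\exp\int\phi_1\,dW$. The Cameron–Martin formula gives
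$$E[F\langle\chi,\Delta_n\rangle]=E\Big[\langle\chi,G(d_n,W)\rangle\,F\,\frac{\exp\{b_n\int\phi\,dW-b_n\langle\phi,\phi_1\rangle-b_n^2\|\phi\|^2/2\}-1}{b_n}\Big].$$
Here $\langle\chi,G(d_n,W)\rangle$ tends to $\langle\chi,g_0\rangle$ and is bounded by a constant times $B(W)^2$. So the right side converges to
$$E\Big[\langle\chi,g_0\rangle\,F\Big(\int\phi\,dW-\langle\phi,\phi_1\rangle\Big)\Big],$$
whatever the sequence $d_n$. Taking $d_n\equiv d_0$, Theorem 5.1(ii) identifies this limit as $E[F\langle\chi,\Pi\phi\rangle]$.

The products $F\chi$ span a dense subspace of $L^2(\text{Wiener measure}\times\text{Lebesgue measure})$. Hence $\Delta_n\to\Pi\phi$ weakly in that space. By (4.6), and because $\Pi$ is an orthogonal projection,
$$\limsup E\|\Delta_n\|^2\le\lim E\langle\Delta_n,\phi\rangle=E\langle\Pi\phi,\phi\rangle=E\|\Pi\phi\|^2 .$$
Weak convergence together with this inequality gives (5.2).

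Now compare $g_n$ with $G(d_n,W+b_n\Phi)$ by (4.1), and use (5.2) and Theorem 5.1(iii). For fixed $R$, on the event $R\ge R_n\vee2C_1B(W)$,
$$\|V_n-\Pi h\|_R\le CR^6\|h-\phi\|_*+o_p(1).$$
Given $\epsilon>0$, take $R$ so large that this event has probability at least $1-\epsilon$ for large $n$. Then take a finite subset of $\mathcal Q$ which, with probability at least $1-\epsilon$, contains some $\phi$ with $\|h-\phi\|_*\le\epsilon R^{-6}$. This proves the convergence in norm.

Finally, $M_0(0)>0$. By (i) there is a $\rho>0$ such that $g_n$, $G(d_n,W)$ and $\Pi h$ are all affine on $[-\rho,\rho]$ with probability at least $1-\epsilon$, for large $n$. For affine functions, convergence in $L^2[-\rho,\rho]$ implies convergence of the value and the slope at $0$. □

By Lemma 3.2, $M_0'\in\mathcal H$. We define the stationary process
$$D=-2\,\Pi M_0'.\tag{5.3}$$
To describe it concretely, let $\ell_j=\tau_{j+1}-\tau_j$, and let $m_j$ be the average of $H-Y$ over $[\tau_j,\tau_{j+1}]$. Testing (5.3) against the hat function at $\tau_j$ gives
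$$\ell_{j-1}D(\tau_{j-1})+2(\ell_{j-1}+\ell_j)D(\tau_j)+\ell_jD(\tau_{j+1})=12\,(m_{j-1}-m_j).$$

**Lemma 5.3.** *$ED(0)^2<\infty$, and almost surely $D(0)\ne0$ and $D'(0)\neq0$.*

**Proof.** By Theorem 5.1(iii), $\|D\|_1$ is bounded by a constant times a power of $B(W)$. Stationarity then gives $ED(0)^2<\infty$.

Fix $\rho>0$ and a smooth even $\beta\ge0$, supported in $[-\rho,\rho]$, with $\int\beta=1$. Let $(g^\theta,M^\theta)$ and $D^\theta$ correspond to the path $W-\theta\beta'$. We discard the null set of $\theta$ for which $D^\theta$ is undefined.

Suppose that $\theta<\theta'$ and $M^\theta>0$ on $[-\rho,\rho]$. Then $(g^\theta,M^\theta+(\theta'-\theta)\beta)$ is a fit to $(d_0,W-\theta'\beta')$, hence the only one. The two paths therefore have the same projection $\Pi$, and
$$D^{\theta'}=D^\theta-2(\theta'-\theta)\Pi\beta'.$$
Every spline $S$ in the range of $\Pi$ is affine on $[-\rho,\rho]$, so $\langle\beta',S\rangle=-S'(0)$. Some such $S$ has $S'(0)\neq0$. Thus $\Pi\beta'\neq0$, and $(\Pi\beta')'(0)=-\|\Pi\beta'\|^2<0$.

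It follows that at most one $\theta$ has both $M^\theta>0$ on $[-\rho,\rho]$ and $(D^\theta)'(0)=0$. Applying (CM) and letting $\rho\downarrow0$ gives $D'(0)\ne0$ a.s.

By stationarity, every linear piece of $D$ has nonzero slope almost surely. So $D$ has countably many zeros. Stationarity and Fubini's theorem now give $P(D(0)=0)=0$. □

## 6 Asymptotic distribution theory

Assumption (A) implies $f_0(x_0)>0$ and $f_0'(x_0)<0$. Put
$$b=\Big(\frac{24^2f_0(x_0)}{n\,f_0''(x_0)^2}\Big)^{1/5},\qquad\kappa=\frac{f_0''(x_0)\,b^2}{24},\qquad\lambda=\frac{f_0'(x_0)}{f_0(x_0)} .$$
Then
$$1/\kappa=n^{2/5}c_1,\qquad b/\kappa=n^{1/5}c_2,\qquad n\kappa^2b=f_0(x_0),\qquad\kappa b=\Big(\frac{24f_0(x_0)^3}{f_0''(x_0)}\Big)^{1/5}n^{-3/5}.$$
The rescaled estimator is
$$g_n(t)=\{\bar f_n(x_0+bt)-f_0(x_0)-bt\,f_0'(x_0)\}/\kappa ,$$
so that $(g_n(0),g_n'(0))$ is the left side of (1.1).

**Theorem 6.1** (Difference between the MLE and the LSE). *(i) Assume (A). Then, jointly with (1.1) for both estimators,*
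$$\Big(\frac{\hat f_n(x_0)-\tilde f_n(x_0)}{\kappa b},\ \frac{\hat f_n'(x_0)-\tilde f_n'(x_0)}{\kappa}\Big)\to_d\lambda\,\big(D(0),D'(0)\big).$$
*Both components of the limit are almost surely nonzero. The two differences therefore have exact orders $n^{-3/5}$ and $n^{-2/5}$.*

*(ii) If (A) holds at every point of a compact interval $I$, then*
$$n^{6/5}\,E\int_I(\hat f_n-\tilde f_n)^2\to24^{2/5}\,E[D(0)^2]\int_I\frac{(f_0')^2}{f_0^{4/5}(f_0'')^{2/5}} .$$

**Theorem 6.2** (Stochastic expansions). *Assume (A) and that $f_0'''(x_0)$ exists. Put $\mu=f_0'''(x_0)/f_0''(x_0)$ and*
$$S=\Pi\big(4\mu t^3+\tfrac12\lambda t\,u_0(t)\big)\pm\tfrac12\lambda D ,$$
*with the plus sign for the MLE and the minus sign for the LSE. For each $n$, the sample, $W$, and a standard normal variable $Z_n$ independent of the sample can be constructed on one probability space so that, for both estimators,*
$$g_n(0)=H''(0)-\sqrt{bf_0(x_0)}\,Z_n+b\,S(0)+o_p(b),$$
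$$g_n'(0)=H'''(0)+b\,S'(0)+o_p(b).$$

The variable $Z_n$ accounts for the fixed sample size. It is not independent of $W$.

**Theorem 6.3** (Expansion of expectations). *Assume (A) and that $f_0'''(x_0)$ exists. Let $\psi$ be twice continuously differentiable, with $\psi''$ of at most polynomial growth. For both estimators,*
$$E\psi(g_n(0))=E\psi(H''(0))-\tfrac12\,bf_0(x_0)\,E\psi''(H''(0))+o(b).$$
*In particular, $E\bar f_n(x_0)-f_0(x_0)=o(n^{-3/5})$ and*
$$E\{\bar f_n(x_0)-f_0(x_0)\}^2=c_1^{-2}E[H''(0)^2]\,n^{-4/5}-f_0(x_0)^2n^{-1}+o(n^{-1}).$$

**Remark.** Theorem 6.3 concerns smooth functions of the estimated value. It does not give a uniform expansion of the distribution function.

For regression, let $Y_i=r_0(i/n)+\epsilon_i$, $1\le i\le n$, with $r_0$ convex on $[0,1]$. The errors are i.i.d., with mean zero, variance $\sigma^2>0$, and $Ee^{t\epsilon_1^2}<\infty$ for some $t>0$. Let $\hat r_n$ be the linearly interpolated convex least squares estimator.

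**Theorem 6.4** (Regression). *Suppose that $r_0''$ is continuous and positive near $x_0\in(0,1)$, and that $r_0'''(x_0)$ exists. Define $b,\kappa,\mu$ with $\sigma^2,r_0'',r_0'''$ in place of $f_0(x_0),f_0'',f_0'''$, and define $g_n$ from $\hat r_n$ and $r_0$. On a suitable probability space, with $S=4\mu\,\Pi(t^3)$,*
$$g_n(0)=H''(0)+bS(0)+o_p(b),\qquad g_n'(0)=H'''(0)+bS'(0)+o_p(b).$$

We first put the density estimators into the form required by Proposition 5.2. Constants may now depend on $f_0$ and $x_0$, and $n$ is large.

Choose $\delta>0$ so that, for $|x-x_0|\le3\delta$, the function $f_0''$ is continuous and within a factor $2$ of $f_0''(x_0)$, and $7/8\le f_0(x)/f_0(x_0)\le9/8$. Put $T=\delta/b$. For $|t|\le3T$ let
$$d_n(t)=\{f_0(x_0+bt)-f_0(x_0)-btf_0'(x_0)\}/\kappa ,$$
and extend $d_n$ with $d_n''=24$ elsewhere. Then $d_n\in\mathcal D$ and $d_n\to d_0$ pointwise.

**Lemma 6.5.** *Assume (A). The sample, $W$, and a standard normal $Z_n$ independent of the sample can be constructed together, with events $\Omega_n$ satisfying $P(\Omega_n^c)=O(n^{-p})$ for all $p$, so that the following holds for both estimators. Put*
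$$\zeta_n=\sqrt{bf_0(x_0)}\,Z_n,\qquad\gamma_n=g_n+\zeta_n,\qquad B_n=B(W)+|Z_n|.$$
*On $\Omega_n$, the function $\gamma_n$ is regular on $[CB_n,T]$ and is the first component of a fit to $(d_n,W+b\int_0^\cdot h_n+r_n)$ on $[-T,T]$, where*
$$\sup|r_n|\le Cb^2\log^2n,\qquad|h_n(t)|\le C(B_n+|t|)^4 .$$
*Moreover $\|h_n-h\|_*\to_p0$, where $h(t)=\lambda\{tu_0(t)/2\mp M_0'(t)\}$, with the minus sign for the MLE.*

**Proof.** By Komlós, Major and Tusnády (1975), the sample and a Brownian bridge $\mathbb U$ can be constructed so that, with absolute positive constants,
$$P\big(\sup|n(\mathbb F_n-F_0)-\sqrt n\,\mathbb U\circ F_0|>C\log n+y\big)\le Ce^{-cy},\qquad y>0.$$
Take $Z_n$ independent of both. Then $\mathbb B(y)=\mathbb U(y)+yZ_n$ is a Brownian motion. Put $s(t)=\{f_0(x_0+bt)/f_0(x_0)\}^{1/2}$, and define $W$ on $[-3T,3T]$ by
$$\int_0^ts\,dW=\frac{\mathbb B(F_0(x_0+bt))-\mathbb B(F_0(x_0))}{\sqrt{bf_0(x_0)}} .$$
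Extend $W$ to $\mathbb R$ by independent increments. It is a standard Brownian motion. Our assertions involve only the joint law for each $n$, so we may take the same $W$ for all $n$.

Let $\Omega_n$ be the event that the above supremum is at most $\log^2n$, that $B_n\le\log n$, and that $\sup|\mathbb F_n-F_0|\le\epsilon_0$. The bound on $P(\Omega_n^c)$ follows from the preceding inequality, the Gaussian tails of $B_n$, and the Dvoretzky–Kiefer–Wolfowitz inequality.

By Lemma 3.1 we can choose $\epsilon_0$ so that two things hold on $\Omega_n$. First, $g_n$ has knots in $(2T,3T)$ and in $(-3T,-2T)$, since $f_0$ is strictly convex on the corresponding intervals. Second, $\hat f_n(x_0+bt)/f_0(x_0)\in[3/4,5/4]$ for $|t|\le3T$.

With $x=x_0+bt$, define
$$a=1,\quad\bar M(t)=\frac{\tilde L_n(x)}{\kappa b^2}\quad\text{for the LSE};\qquad a(t)=\frac{\hat f_n(x)}{f_0(x_0)},\quad\bar M(t)=\frac{f_0(x_0)\hat L_n(x)}{\kappa b^2}\quad\text{for the MLE}.$$
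By Lemma 2.2, $Q=a\bar M'-a'\bar M$ equals $(\bar F_n-\mathbb F_n)(x)/(\kappa b)$, and $Q$ and $\bar M$ vanish at the knots. Put $u_n=\gamma_n-d_n$. Using $n\kappa^2b=f_0(x_0)$, we get
$$Q(t)=c+\int_0^t\{u_n+\zeta_n(s^2-1)\}-\int_0^ts\,dW-r(t),\qquad\sup|r|\le Cb^2\log^2n.\tag{6.1}$$

We have $|s'|\le Cb$ and $|s''|\le Cb^2$. Also $|a'|\le Cb$, by Lemma 2.1. Integration by parts gives $|\int_0^ts\,dW|\le CB(W)(1+|t|)$ for $|t|\le3T$. So Lemma 3.2 applies to $(\gamma_n,\bar M,a)$ for all $R\in[CB_n,T]$.

Now put $\omega=a/s$ and $M_n=\omega\bar M$. This function is nonnegative and vanishes at the knots. Let $\omega''$ be the density of the absolutely continuous part of $d\omega'$. The jumps of $\omega'$ occur at zeros of $\bar M$, and $dQ=a\,d\bar M'$. Hence
$$dM_n'=s^{-1}dQ+(2\omega'\bar M'+\omega''\bar M)\,dt .$$
Substituting (6.1) shows that $(\gamma_n,M_n)$ is a fit of the required kind, with $r_n=\int_0^\cdot s^{-1}dr$ and
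$$bh_n=(1-s^{-1})u_n-\zeta_n(s-s^{-1})-2\omega'\bar M'-\omega''\bar M\quad\text{on }[-T,T].\tag{6.2}$$
We set $h_n=0$ outside $[-T,T]$ and off $\Omega_n$.

The bound on $r_n$ follows by integration by parts. The bound on $h_n$ follows from $|s-1|\le Cb|t|$, $|\omega'|\le Cb$, $|\omega''|\le Cb^2$, and Lemma 3.2 with $R=CB_n\vee|t|$.

Proposition 5.2(i) now gives $u_n\to u_0$, $\bar M\to M_0$ and $\bar M'\to M_0'$, locally uniformly in probability. In the same sense, $(1-s^{-1})/b\to\lambda t/2$ and $s'/b\to\lambda/2$. For the MLE,
$$a'/b=\lambda+\kappa g_n'/\{bf_0(x_0)\}\to\lambda .$$
So $\omega'/b$ tends to $\lambda/2$ for the MLE and to $-\lambda/2$ for the LSE. The second and fourth terms in (6.2) are $o_p(b)$ on compact sets. Thus $h_n\to h$ locally uniformly in probability, and the polynomial bound on $h_n$ gives convergence in $\mathcal H$. □

**Proof of Theorem 6.1.** We mark objects belonging to the MLE and the LSE by a hat and a tilde. Apply Proposition 5.2 to $\hat\gamma_n$ and to $\tilde\gamma_n$, and subtract. The terms $\zeta_n$ and $G(d_n,W)$ cancel, and $\hat h-\tilde h=-2\lambda M_0'$. Therefore
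$$(\hat g_n-\tilde g_n)/b\to\lambda D\tag{6.3}$$
in probability. This holds in each norm $\|\cdot\|_R$, and also for the value and the slope at $0$.

On the same probability space, both rescaled estimators converge locally uniformly to $g_0$ in probability. Their slopes at $0$ converge too, since they are convex and $g_0$ is affine near $0$. Together with Lemma 5.3, this proves (i).

For (ii), let $e_n(x)=n^{6/5}E\{\hat f_n(x)-\tilde f_n(x)\}^2$, and let $\bar e_n(x_0)$ be the average of $e_n$ over $[x_0,x_0+n^{-1/5}]$. For fixed $R$, (4.1) and Lemma 6.5 give
$$\|\hat g_n-\tilde g_n\|_R\le CbB_n^{10}\quad\text{on }\Omega_n.$$
Off $\Omega_n$ this norm is $O(b^{-2})$, by Lemma 2.1. So (6.3) also holds in mean square, and stationarity of $D$ yields
$$\bar e_n(x_0)\to(n^{3/5}\kappa b)^2\lambda^2\,ED(0)^2=24^{2/5}\,ED(0)^2\,\frac{f_0'(x_0)^2}{f_0(x_0)^{4/5}f_0''(x_0)^{2/5}} .$$

The numbers $\delta$ and $\epsilon_0$, and all the constants, can be chosen independently of $x_0\in I$. Hence $\bar e_n$ is uniformly bounded on $I$, and dominated convergence gives the limit of $\int_I\bar e_n$. This integral differs from $\int_Ie_n$ by at most the integrals of $e_n$ over two intervals of length $n^{-1/5}$ starting at the endpoints of $I$. These are $O(n^{-1/5})$. □

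**Proof of Theorem 6.2.** Since $f_0''$ is differentiable at $x_0$, we have $|d_n-d_0|\le Cb|t|^3$ and $(d_n-d_0)/b\to4\mu t^3$ pointwise, hence in $\mathcal H$.

The fit in Lemma 6.5 is also a fit with $d_0$ in place of $d_n$ and $h_n+(d_n-d_0)/b$ in place of $h_n$. Apply Proposition 5.2(ii) with the constant sequence $d_0$. The limit is $\Pi(h+4\mu t^3)=S$. Since $g_n=\gamma_n-\zeta_n$, both expansions follow. □

**Proof of Theorem 6.3.** Let $S_n=1_{\Omega_n}\{\gamma_n(0)-g_0(0)\}/b$. By Theorem 6.2, $S_n\to_pS(0)$. We first establish uniform integrability.

Put $v=\gamma_n-g_0$. By (4.1), $\|v\|_1\le CbB_n^{10}$ on $\Omega_n$. Let $\rho=1\wedge\operatorname{dist}(0,K)$. The function $v$ is convex on $[-\rho,\rho]$, so
$$2v(t)-v(2t)\le v(0)\le\tfrac12\{v(t)+v(-t)\},\qquad0\le t\le\rho/2.$$
Averaging over $t$ gives $|v(0)|\le C\rho^{-1/2}\|v\|_1$. Hence $|S_n|\le C\rho^{-1/2}B_n^{10}$.

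Theorem 5.1(i) and stationarity give $P(\rho<y)\le Cy$. By Hölder's inequality, $B_n^kS_n$ is bounded in $L^{3/2}$ for every $k$. On $\Omega_n$ we also have $|\gamma_n(0)|+|g_0(0)|\le CB_n^2$. Off $\Omega_n$ we have $|g_n(0)|\le Cn^{2/5}$, so this event contributes $o(b)$ to all expectations below. The mean value theorem now gives
$$E\psi(\gamma_n(0))=E\psi(g_0(0))+b\,E[\psi'(g_0(0))S(0)]+o(b).$$

Replace $W(t)$ by $-W(-t)$. This preserves the law of $W$ and the value $g_0(0)$, and it reflects $K$. If $q$ is any of the functions $t^3$, $tu_0(t)$ and $M_0'(t)$, it sends $q(t)$ to $-q(-t)$. It therefore changes the sign of $S(0)$, and so $E[\psi'(g_0(0))S(0)]=0$.

On the other hand, $\gamma_n(0)=g_n(0)+\zeta_n$, where $\zeta_n$ is independent of $g_n(0)$ and is centered normal with variance $bf_0(x_0)$. All moments of $g_n(0)$ are bounded, and $g_n(0)\to_pg_0(0)$. Taylor's formula gives
$$E\psi(\gamma_n(0))=E\psi(g_n(0))+\tfrac12bf_0(x_0)\,E\psi''(g_0(0))+o(b).$$
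Comparing the two expansions proves the first assertion.

Finally, $\int_0^1u_0=M_0'(1)-M_0'(0)+W(1)$. The processes $u_0$ and $M_0'$ are stationary and integrable, so $EH''(0)=Eu_0(0)=0$. The remaining assertions follow by taking $\psi(y)=y$ and $\psi(y)=y^2$, and using $\kappa^2b=f_0(x_0)/n$. □

**Proof of Theorem 6.4.** Define $d_n$ and $T$ as before, from $r_0$. By Lemma 2.6 of GJW (2001b), the function
$$L(x)=n^{-1}\sum_i(x-i/n)_+\{\hat r_n(i/n)-Y_i\}$$
is nonnegative on $[0,1]$ and vanishes at the knots of $\hat r_n$. At a knot we set $L'=0$, which lies between the two one-sided derivatives. Put $M_n(t)=L(x_0+bt)/(\kappa b^2)$.

The estimator is uniformly consistent in probability on a neighborhood of $x_0$ (Dümbgen, Freitag and Jongbloed, 2004). So for small $\delta$, with probability tending to one, $g_n$ has knots in $(2T,3T)$ and $(-3T,-2T)$. By convexity, $\hat r_n-r_0$ and its slope are also bounded by a constant on $|x-x_0|\le3\delta$, with probability tending to one. On this interval, replacing the Riemann sums of $\hat r_n-r_0$ in $L'(x)-L'(x_0)$ by integrals costs $O(1/n)$.

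By Komlós, Major and Tusnády (1976), the partial sums of the errors can be approximated by $\sigma$ times a Brownian motion, with maximal error $O_p(\log n)$. The jumps of $L'$ on our interval are $O_p(n^{-1}\log n)$, so the convention at the knots causes an error of the same order. Since $n\kappa^2b=\sigma^2$, we obtain
$$M_n'(t)=c+\int_0^t(g_n-d_n)-W(t)-e(t),\qquad\sup_{|t|\le3T}|e(t)|=O_p(b^2\log n).$$
Lemma 3.2 with $a=1$ gives regularity on $[R_n,T]$ with $R_n=O_p(1)$. Proposition 5.2(ii), with the constant sequence $d_0$ and with $h_n=(d_n-d_0)/b\to4\mu t^3$, completes the proof. □
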